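# Sharp bounds on accuracy and conditioning for adjoint-free formulations of the Stokes velocity tracking problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Formulations of the planar Stokes velocity tracking problem, with distributed control and fixed control cost, that solve a single symmetric positive definite system for the state and control alone are considered. The penalty/least-squares methods of Bochev and Gunzburger are of this kind. They have penalization error $O(1/\kappa)$ at condition number $\kappa$, both measured in $H^1\times L^2\times L^2$. We determine when another formulation can do better. The right-hand side is assumed to be linear in the target and assembled over a small distance $r$; the matrix may be dense. On a Lipschitz domain with a hole, the smallest worst-case error over unit $L^2$ targets is of order $1/\kappa$ for every $\kappa$. On a smooth simply connected domain, it is of order $1/\kappa$ until $\kappa$ reaches the order $r^{-6}$, and zero beyond that order. Without symmetry, the threshold is $r^{-2}$. Consequences for finite element methods are given.

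## 1 Introduction

The optimality system of a flow control problem is large and indefinite. Penalty methods replace it by a positive definite system in which no adjoint variables appear. Bochev and Gunzburger [1] showed how to do this for the Stokes velocity tracking problem without restricting the choice of finite element spaces. Their methods commit an error $O(\epsilon)$, and their matrices have condition number $O(1/\epsilon)$ even after ideal preconditioning. It is natural to ask whether this exchange is forced by the absence of the adjoint variables or is merely a feature of penalization.

There is reason to expect the latter. Since the control acts everywhere, the adjoint velocity is a multiple of the control. Only the adjoint pressure is missing, and it can be removed locally by taking the curl of the adjoint equation.

In this paper, we consider all positive definite systems for the velocity, pressure, and control whose right-hand side is assembled linearly from the target over distances at most $r$. Nothing is assumed about how the matrix is built, so negative norms and multigrid cycles are allowed. If the planar domain has a hole, no such system improves on the penalty method by more than a constant factor. If it is smooth and simply connected, exact systems exist, but nothing is gained until the condition number is of order $r^{-6}$. In finite element terms, $r$ is proportional to the mesh size $h$. The conditioning $h^{-k}$ that goes with the choice $\epsilon=h^k$ is then unavoidable for methods of order $k\le6$, and for all $k$ if there is a hole; Corollary 6.1 gives the precise hypotheses.

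Penalty/least-squares methods are analyzed in [9, 1, 2]. The known remedies for their conditioning give up one of the features we retain. Least-squares methods for the optimality system [3, 7] keep the adjoint unknowns. The iterated penalty method, for which recent estimates are given in [6], solves several systems. Fletcher's exact penalty function, implemented in [5], needs a global solve for a multiplier estimate. We know of no earlier lower bound for the class considered here.

Several of our tools are borrowed. That gradients in the target do not affect the optimum underlies the work of Merdon and Wollner [11]. Lemma 4.5 is an elementary instance of the Ehrenpreis–Malgrange duality for constant-coefficient systems [10]. The relation between symmetries of the Laplacian and Killing tensors is classical; see [4]. The construction in §5 uses the additive Schwarz argument [14].

The rest of the paper is arranged as follows. In §2, we define the formulations and state the main theorem. Lower bounds are proved in §3 for domains with holes and in §4 for simply connected domains. In §5, we construct an exact formulation. Finite element spaces and nonsymmetric systems are treated in §6.

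## 2 Adjoint-free formulations of the tracking problem

### 2.1 The control problem

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain with boundary $\Gamma$. We call it *smooth* if $\Gamma$ is $C^\infty$, and say that it *has a hole* if it is not simply connected. The $L^2$ inner product is $(\cdot,\cdot)$ and the $H^s$ norm is $\|\cdot\|_s$. We write $\operatorname{rot}g=\partial_1g_2-\partial_2g_1$, $\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi)$, $x^\perp=(-x_2,x_1)$, and $x\wedge\xi=x^\perp\cdot\xi$.

Fix $\delta>0$, and let
$$V=[H^1_0(\Omega)]^2\times L^2_0(\Omega)\times[L^2(\Omega)]^2,\qquad S^*=[H^{-1}(\Omega)]^2\times L^2_0(\Omega).$$
For $U=(u,p,\theta)$ and $W=(v,q,\sigma)$ in $V$, set
$$a(U,W)=(u,v)+\delta(\theta,\sigma),\qquad BU=(-\Delta u+\nabla p-\theta,\ \nabla\cdot u),\qquad Z=\ker B.$$

We use the following facts about the Stokes system [8, 13]. Every $\Lambda\in S^*$ equals $BU$ for a unique $U=(u,p,0)$, and $\|U\|_V\le C\|\Lambda\|_{S^*}$. Hence
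$$\|U\|_V^2\le C\big(a(U,U)+\|BU\|_{S^*}^2\big)\qquad\forall U\in V. \tag{2.1}$$
If $\Omega$ is smooth, then
$$\|u\|_2+\|p\|_1\le C\|\theta\|_0\qquad\forall (u,p,\theta)\in Z. \tag{2.2}$$

Given a target $g\in[L^2(\Omega)]^2$, the tracking problem is to minimize $\frac12\|u-g\|_0^2+\frac\delta2\|\theta\|_0^2$ over $Z$. Its solution $U(g)\in Z$ is characterized by
$$a(U(g),W)=(g,v)\qquad\forall W=(v,q,\sigma)\in Z. \tag{2.3}$$
In particular, $U(\nabla\phi)=0$ for all $\phi\in H^1(\Omega)$.

### 2.2 Schemes

The support of a triple is the union of the supports of its components in $\overline\Omega$.

**Definition 2.1** A *scheme with range $r$ and condition number at most $\kappa$* consists of a symmetric bilinear form $c$ on $V\times V$ and a bounded linear operator $F:V\to[L^2(\Omega)]^2$ such that, for all $W\in V$,
$$\|W\|_V^2\le c(W,W)\le\kappa\|W\|_V^2,\qquad \operatorname{supp}FW\subset\{x:\operatorname{dist}(x,\operatorname{supp}W)\le r\}.$$
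Its solution $U_c(g)\in V$ and its errors $\eta_s$, $s\ge0$, are defined by
$$c(U_c(g),W)=(g,FW)\quad\forall W\in V,\qquad \eta_s=\sup_{\|g\|_s\le1}\|U(g)-U_c(g)\|_V.$$
We denote by $\mathcal E(\kappa,r)$ the infimum of $\eta_0$ over all such schemes.

The lower bound $1$ for $c$ is a normalization, since $c$ and $F$ can be rescaled together. Schemes posed on finite element subspaces are reduced to this definition in §6.1. Constants denoted by $C$ or $r_0$ never depend on $r$, $\kappa$, or the scheme; they may depend on $\Omega$, $\delta$, and $s$.

**Theorem 2.2** *There are $r_0>0$ and $C\ge1$ such that the following hold for $0<r\le r_0$ and $\kappa\ge1$.*

*(i) If $\Omega$ has a hole, then $(C\kappa)^{-1}\le\mathcal E(\kappa,r)\le C\kappa^{-1}$.*

*(ii) If $\Omega$ is smooth and simply connected, then*
$$(C\kappa)^{-1}\le\mathcal E(\kappa,r)\le C\kappa^{-1}\quad\text{if }\kappa\le C^{-1}r^{-6},\qquad\quad \mathcal E(\kappa,r)=0\quad\text{if }\kappa\ge Cr^{-6}.$$

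The lower bounds follow from Theorems 3.1 and 4.1, and the last assertion follows from Theorem 5.1. The upper bound is the penalty estimate of [1], whose proof we recall.

**Proposition 2.3** *For all $r>0$ and $\kappa\ge1$, $\mathcal E(\kappa,r)\le C/\kappa$.*

*Proof:* For $0<\epsilon\le1$, take $FW=v$ and $c(U,W)=a(U,W)+\epsilon^{-1}(BU,BW)_{S^*}$. By (2.1), after rescaling, this is a scheme with condition number at most $C/\epsilon$. The functional $(g,v)-a(U(g),W)$ vanishes on $Z$. It therefore equals $(BU_1,BW)_{S^*}$ for some $U_1$ with $\|U_1\|_V\le C\|g\|_0$. Then
$$c(U_c(g)-U(g)-\epsilon U_1,W)=-\epsilon\,a(U_1,W)\qquad\forall W\in V,$$
so that $\eta_0\le C\epsilon$. For bounded $\kappa$, take the inner product of $V$ and $F=0$. $\square$

### 2.3 Consistency and localization

Every scheme satisfies
$$|c(U(g),W)-(g,FW)|\le\kappa\eta_s\|g\|_s\|W\|_V, \tag{2.4}$$
and in particular
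$$|(\nabla\phi,FW)|\le\kappa\eta_s\|\nabla\phi\|_s\|W\|_V. \tag{2.5}$$

To cut off a triple $W=(v,q,\sigma)$ while keeping a mean-zero pressure, write $q=\nabla\cdot w$ with $w\in[H_0^1(\Omega)]^2$ and $\|w\|_1\le C\|q\|_0$. Set
$$\chi\circ W=(\chi v,\nabla\cdot(\chi w),\chi\sigma).$$
This is linear in $\chi$, is supported in $\operatorname{supp}\chi$, and equals $W$ for $\chi=1$. Its norm is at most $C\|\chi\|_{W^{1,\infty}}\|W\|_V$.

Let $\{x_j\}$ be a maximal $r/4$-separated subset of $\overline\Omega$, and let $D_j$ be the open disc with center $x_j$ and radius $r/2$. There are $O(r^{-2})$ discs, with bounded overlap. Choose $\chi_j\in C^\infty(\overline\Omega)$, supported within distance $r/3$ of $x_j$, with $\sum\chi_j=1$ and $|\partial^\alpha\chi_j|\le C_\alpha r^{-|\alpha|}$.

## 3 Domains with holes

**Theorem 3.1** *Let $\Omega$ have a hole and let $s\ge0$. Every scheme with range $r\le r_0$ satisfies $\kappa\eta_s\ge C^{-1}$.*

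*Proof:* Place the origin in a bounded component $K$ of $\mathbb R^2\setminus\overline\Omega$, and let $g=x^\perp/|x|^2$. Choose $\phi\in C_c^\infty(\mathbb R^2)$ equal to $1$ near $\overline K$ and to $0$ near the rest of $\mathbb R^2\setminus\Omega$. Then $v=\operatorname{curl}\phi$ is compactly supported in $\Omega$, $(v,0,-\Delta v)\in Z$, and $(g,v)=2\pi$. By (2.3), $U(g)\ne0$.

Let $\zeta_1+\zeta_2=1$ be smooth functions of the polar angle, each vanishing on some open sector. Locally, $g$ is the gradient of that angle. For $r_0$ small, there are therefore $\phi_1,\phi_2\in C^\infty(\overline\Omega)$ with $\nabla\phi_i=g$ within distance $r_0$ of $\operatorname{supp}\zeta_i$. By (2.5), for every $W$,
$$|(g,FW)|=\Big|\sum_{i=1}^2\big(\nabla\phi_i,F(\zeta_i\circ W)\big)\Big|\le C\kappa\eta_s\|W\|_V.$$
Thus $\|U_c(g)\|_V\le C\kappa\eta_s$, and so $0<\|U(g)\|_V\le C(\kappa+1)\eta_s$. $\square$

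**Remark 3.2** The target in this proof is the potential vortex around the obstacle. It has a nonzero optimal control, yet it agrees locally with targets whose optimal control is zero.

## 4 Simply connected domains

Throughout this section, $\Omega$ is smooth and simply connected.

**Theorem 4.1** *Let $s\ge0$. Every scheme with range $r\le r_0$ satisfies*
$$\kappa\,(\eta_s+r^4\eta_0+r^6)\ge C^{-1}.$$

We construct one finite combination of exact solutions that works for all schemes. Symmetry and positivity make $c$ positive on it, while locality makes the right-hand side nearly vanish on it.

### 4.1 Estimates for a local right-hand side

**Lemma 4.2** *If $W$ is supported in $D_j$, then $\|FW\|_0\le C\kappa(r^2+\eta_0)\|W\|_V$.*

*Proof:* Define $z\in Z$ by $a(z',z)=c(z',W)$ for all $z'\in Z$, and let $w$ be its velocity. By (2.1) and (2.2), $\|w\|_2\le C\kappa\|W\|_V$. By (2.3), $(g,w)=c(U(g),W)$ for all $g$. Hence (2.4) gives
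$$\|FW-w\|_0\le\kappa\eta_0\|W\|_V.$$

The function $FW$ vanishes outside the disc $D'$ with center $x_j$ and radius $2r$. There is a disc $D''\subset\Omega\setminus D'$ of radius $r$ within distance $Cr$ of $x_j$, and $\|w\|_{L^2(D'')}\le\kappa\eta_0\|W\|_V$. Extend $w$ boundedly to $H^2(\mathbb R^2)$. Approximation by affine functions and scaling give
$$\|w\|_{L^2(D')}\le C\big(\|w\|_{L^2(D'')}+r^2\|w\|_2\big),$$
and the result follows. $\square$

For a kernel that is smooth on $\overline\Omega\times\overline\Omega$, the notation $O(|x-y|^m)$ means that all its derivatives of order less than $m$ vanish on the diagonal.

**Lemma 4.3** *Fix finitely many targets $g_i$ and triples $W_i=(v_i,0,\sigma_i)\in V$, all smooth on $\overline\Omega$, such that*
$$\sum_i\operatorname{rot}g_i(x)\,v_i(y)=O(|x-y|^4),\qquad\sum_i\operatorname{rot}g_i(x)\,\sigma_i(y)=O(|x-y|^3). \tag{4.1}$$
*Then $|\sum_i(g_i,FW_i)|\le C\kappa(\eta_s+r^4\eta_0+r^6)$, where $C$ also depends on the fixed functions.*

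*Proof:* We first subtract gradients. Let $\tilde g_i(\cdot\,;y)$ be the Taylor polynomial of degree four of $g_i$ at $y$. Poincaré's formula gives
$$\tilde g_i(x;y)=\nabla_x\sum_{|\alpha|\le5}b_{i\alpha}(y)x^\alpha+(x-y)^\perp\int_0^1t\,(\operatorname{rot}\tilde g_i)(y+t(x-y);y)\,dt,$$
with smooth $b_{i\alpha}$. Here $\operatorname{rot}\tilde g_i$ is the cubic Taylor polynomial of $\operatorname{rot}g_i$. Append to the family the pairs $(-\nabla x^\alpha,\sum_ib_{i\alpha}W_i)$. By (2.5), this changes $\sum_i(g_i,FW_i)$ by at most $C\kappa\eta_s$. By (4.1), the enlarged family satisfies
$$\sum_ig_i(x)\otimes v_i(y)=O(|x-y|^5),\qquad\sum_ig_i(x)\otimes\sigma_i(y)=O(|x-y|^4). \tag{4.2}$$

Now fix $j$, and consider $\sum_i(g_i,F(\chi_jW_i))$. Only values of $g_i$ within distance $2r$ of $x_j$ enter. Expand each component $g_{i,m}$, $m=1,2$, about $x_j$ through degree four. The monomial $(x-x_j)^\alpha$ has $L^2$ norm $O(r^{|\alpha|+1})$ on this set. It is paired with the $m$th component of $FW_{j\alpha m}/\alpha!$, where
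$$W_{j\alpha m}=\chi_j\sum_i\partial^\alpha g_{i,m}(x_j)\,W_i.$$
By (4.2), the velocity gradient and the control of $W_{j\alpha m}$ are pointwise $O(r^{4-|\alpha|})$. Hence $\|W_{j\alpha m}\|_V\le Cr^{5-|\alpha|}$. The Taylor remainders have $L^2$ norm $O(r^6)$, and $\|\chi_jW_i\|_V\le C$. Lemma 4.2 therefore gives
$$\Big|\sum_i(g_i,F(\chi_jW_i))\Big|\le C\kappa(r^2+\eta_0)r^6.$$
Summing over the $O(r^{-2})$ indices $j$ completes the proof. $\square$

### 4.2 Reduction to an identity for stream functions

Let
$$L=-\Delta(1+\delta\Delta^2),\qquad\mathcal S=\{\psi\in C^\infty(\overline\Omega):\ \psi=0,\ \nabla\psi=0,\ \nabla\Delta\psi=0\text{ on }\Gamma\}.$$
For $\psi\in\mathcal S$, set
$$U_\psi=(\operatorname{curl}\psi,\,0,\,-\Delta\operatorname{curl}\psi),\qquad g_\psi=\operatorname{curl}(1+\delta\Delta^2)\psi.$$
The control $\theta$ of $U_\psi$ is solenoidal and vanishes on $\Gamma$. Hence $(\theta,\sigma)=(\nabla\theta,\nabla v)=(-\Delta\theta,v)$ for all $(v,q,\sigma)\in Z$, and (2.3) yields
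$$U(g_\psi)=U_\psi,\qquad\operatorname{rot}g_\psi=L\psi. \tag{4.3}$$

We identify a finite sum $\Psi=\sum_i\psi_i\otimes\psi_i'\in\mathcal S\otimes\mathcal S$ with the kernel $\sum_i\psi_i(x)\psi_i'(y)$. For any smooth kernel, let $\Psi^t(x,y)=\Psi(y,x)$, and let $R(\Psi)$ be the vector of the twenty functions
$$R_\beta(\Psi)(x)=(L_x\partial_y^\beta\Psi)(x,x),\qquad1\le|\beta|\le5.$$

**Proposition 4.4** *There are a nonzero $\psi_0\in C_c^\infty(\Omega)$ and an $A\in\mathcal S\otimes\mathcal S$ with $A^t=-A$ such that $R(\psi_0\otimes\psi_0+A)=0$.*

The proposition is proved in §4.3.

*Proof of Theorem 4.1:* Write $\psi_0\otimes\psi_0+A=\sum_i\psi_i\otimes\psi_i'$. The vanishing of $R$ says that
$$\sum_iL\psi_i(x)\,\nabla\psi_i'(y)=O(|x-y|^5).$$
Thus $g_i=g_{\psi_i}$ and $W_i=U_{\psi_i'}$ satisfy (4.1). Since $c$ is symmetric, $A$ contributes nothing to $\sum_ic(U_{\psi_i},U_{\psi_i'})$. By (4.3), (2.4), and Lemma 4.3,
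$$0<\|U_{\psi_0}\|_V^2\le\sum_ic(U_{\psi_i},U_{\psi_i'})\le\sum_i(g_i,FW_i)+C\kappa\eta_s\le C\kappa(\eta_s+r^4\eta_0+r^6).\qquad\square$$

### 4.3 Proof of the identity

Let $d\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to the distance to $\Gamma$ near $\Gamma$. Let $n=\nabla d$ on $\Gamma$. Denote by $\mathcal F$ the space of smooth functions that vanish to infinite order on $\Gamma$, and set
$$\mathcal S_0=\{\psi\in\mathcal S:L\psi\in\mathcal F\},\qquad\mathcal N=\{R(A):A\in\mathcal S\otimes\mathcal S,\ A^t=-A\}\cap\mathcal F^{20}.$$
Call $T=\sum_{1\le|\beta|\le5}t_\beta(x)\partial^\beta$ an *obstruction* if its coefficients are real polynomials and
$$(L\psi,T\psi')=(L\psi',T\psi)\qquad\forall\psi,\psi'\in\mathcal S_0. \tag{4.4}$$

**Lemma 4.5** *Every linear functional on $\mathcal F^{20}$ that vanishes on $\mathcal N$ has the form $(f_\beta)\mapsto\sum_\beta(t_\beta,f_\beta)$, where $\sum_\beta t_\beta\partial^\beta$ is an obstruction.*

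*Proof:* For a family of functions $b=(b_\alpha)_{|\alpha|\le11}$, define
$$\Phi_b(x,y)=\sum_\alpha b_\alpha(x)\frac{(y-x)^\alpha}{\alpha!},\qquad\mathbb P(\partial)b=R(\Phi_b-\Phi_b^t).$$
By translation invariance, $\mathbb P(\partial)$ is a matrix of constant-coefficient differential operators with twenty rows. Note that $R(\Psi)$ depends only on the derivatives of $\Psi$ of order at most eleven on the diagonal.

*Step 1. If all $b_\alpha\in\mathcal F$, then $\mathbb P(\partial)b\in\mathcal N$.* Multiply $\Phi_b$ by
$$1-\big(1-d(y)^4/d(x)^4\big)^{12}.$$
This does not change the derivatives of order at most eleven on the diagonal. The product is a finite sum of terms $f_1(x)d(y)^4f_2(y)$ with $f_1\in\mathcal F$ and $f_2$ smooth. It therefore belongs to $\mathcal S\otimes\mathcal S$, which proves the claim.

*Step 2. The matrix $\mathbb P(-w)$ has rank twenty for every nonzero $w\in\mathbb C^2$.* Otherwise there are constants $t_\beta$, not all zero, such that
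$$\int_{\mathbb R^2}e^{w\cdot x}\sum_\beta t_\beta\,(\mathbb P(\partial)b)_\beta\,dx=0$$
for all compactly supported smooth $b$. Let $t(\zeta)=\sum t_\beta\zeta^\beta$ and $T=e^{w\cdot x}t(\partial)$. Take $b_\alpha=\phi\,\partial^\alpha\phi'$ with $\phi,\phi'\in C_c^\infty(\mathbb R^2)$. We obtain $\int L\phi\,T\phi'=\int L\phi'\,T\phi$, that is, $LT=T^tL$, where $T^t$ is the formal transpose. Applying this to $e^{\zeta\cdot x}$ gives
$$L(\zeta+w)\,t(\zeta)=t(-\zeta-w)\,L(\zeta). \tag{4.5}$$
Comparison of the leading terms shows that $t$ has even degree, and hence degree at most four.

The irreducible factors of $L(\zeta)$ are $\zeta_1\pm i\zeta_2$ and $\zeta\cdot\zeta\pm i\delta^{-1/2}$. Since $w\ne0$, neither quadratic factor divides $L(\zeta+w)$, and at most one linear factor does. By (4.5), the nonzero polynomial $t$ has a divisor of degree at least five. This is a contradiction.

*Step 3. Conclusion.* By Step 2 and the Nullstellensatz, there is an $N$ such that all monomials $w^\gamma$ of degree $N$ lie in the ideal generated by the maximal minors of $\mathbb P(w)$. Cramer's rule gives real polynomial matrices $\mathbb Q_\gamma$ with $\mathbb P(w)\mathbb Q_\gamma(w)=w^\gamma I$. By Step 1, $\mathcal N$ contains $\partial^\gamma\mathcal F^{20}$ whenever $|\gamma|=N$.

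Every $f\in\mathcal F$ with zero integral is the divergence of a field in $\mathcal F^2$. Indeed, in each boundary patch one can integrate from $\Gamma$ in a transversal coordinate direction and cut off. This reduces the assertion to the classical case $f\in C_c^\infty(\Omega)$.

By induction, the codimension of $\sum_{|\gamma|=N}\partial^\gamma\mathcal F$ in $\mathcal F$ is at most the dimension of the polynomials of degree less than $N$. Those polynomials annihilate this subspace, so they form its entire annihilator. The given functional thus has the stated form with polynomial $t_\beta$. Finally, $R(\psi\otimes\psi'-\psi'\otimes\psi)\in\mathcal N$ for $\psi,\psi'\in\mathcal S_0$, which gives (4.4). $\square$

**Lemma 4.6** *A nonzero obstruction $T$ has order two or four and commutes with $\Delta$. Moreover,*
$$T\psi=0\quad\text{and}\quad\nabla T\psi=0\quad\text{on }\Gamma\qquad\forall\psi\in\mathcal S. \tag{4.6}$$

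*Proof:* Compactly supported functions in (4.4) give $LT=T^tL$. This holds on $\mathbb R^2$ because the coefficients are polynomials. Comparison of principal symbols shows that the order of $T$ is even.

Let $\mu=\zeta\cdot\zeta$ be one of the three numbers $0,\pm i\delta^{-1/2}$. Then $LTe^{\zeta\cdot x}=0$. On polynomial multiples of $e^{\zeta\cdot x}$, the operator $\Delta-\mu'$ is injective for $\mu'\ne\mu$. Hence $(\Delta-\mu)Te^{\zeta\cdot x}=0$, that is, $[\Delta,T]e^{\zeta\cdot x}=0$. For each $x$, the full symbol of $[\Delta,T]$ has degree at most five in $\zeta$. It vanishes on the zero set of the squarefree sextic $L(\zeta)$, so it is zero.

Since $\Gamma$ is noncharacteristic for $L$, we can solve recursively for normal derivatives and apply Borel's lemma. This modifies any element of $\mathcal S$ by a multiple of $d^6$ so that it belongs to $\mathcal S_0$. Such a modification does not affect (4.6). It is therefore enough to consider $\phi=T\psi'$ with $\psi'\in\mathcal S_0$.

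For $\psi\in\mathcal S_0$, (4.4) and $L\psi'\in\mathcal F$ give
$$(L\psi,\phi)=(T^tL\psi',\psi)=(L\phi,\psi).$$
If $\psi$ is a multiple of $d^4$, Green's formula reduces this to
$$\int_\Gamma\big(\phi\,\partial_n\Delta^2\psi-\Delta^2\psi\,\partial_n\phi\big)=0.$$
For such $\psi\in\mathcal S_0$, the traces $\Delta^2\psi$ and $\partial_n\Delta^2\psi$ can be prescribed arbitrarily. Thus $\phi=\partial_n\phi=0$ on $\Gamma$. $\square$

The normal line to $\Gamma$ at $x$ has homogeneous coordinates $\nu(x)=(n,x\wedge n)\in\mathbb R^3$. For $x\in\mathbb R^2$, let $\Pi_x=\{(\xi,x\wedge\xi):\xi\in\mathbb R^2\}$. With a prime denoting the derivative along $\Gamma$, we have
$$\nu'=(n',x\wedge n')\pm(0,0,1)\notin\Pi_x,\qquad\nu\in\Pi_x. \tag{4.7}$$
In particular, $\nu$ defines an immersed closed curve in the projective plane.

**Lemma 4.7** *If a nonzero real quadratic form vanishes on $\nu(\Gamma)$, then $\Omega$ is a disc.*

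*Proof:* Every $x\in\mathbb R^2$ lies on the normal through a nearest point of $\Gamma$. Hence $\Pi_x$ meets $\nu(\Gamma)$, and the form is not definite on $\Pi_x$. These planes are dense among the two-dimensional subspaces of $\mathbb R^3$, so the form is definite on no such subspace. It is therefore a product of two real linear forms.

A connected immersed curve in the union of two projective lines lies in one of them, because its tangent cannot jump at their intersection. Thus the normals to $\Gamma$ are all parallel or all pass through one point. The first case is impossible. In the second, the distance to that point is constant on $\Gamma$. $\square$

**Lemma 4.8** *If $\Omega$ is not a disc, the only obstruction is $T=0$. If $\Omega$ is a disc, then $(L\psi_0,T\psi_0)=0$ for every obstruction $T$ and every radial $\psi_0\in C_c^\infty(\Omega)$.*

*Proof:* Consider any operator with polynomial coefficients that commutes with $\Delta$. Its principal symbol satisfies $\xi\cdot\nabla_xt=0$. We claim that
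$$t(x,\xi)=G(\xi_1,\xi_2,x\wedge\xi) \tag{4.8}$$
for a homogeneous polynomial $G$ whose degree is the order of the operator. Indeed, $t(x,\xi)=t((0,-x\wedge\xi/\xi_1),\xi)$, so $\xi_1^mt$ has the form (4.8) for some least $m\ge0$. If $m>0$, setting $\xi_1=0$ shows that $\xi_1$ divides $G$, contrary to minimality.

Suppose that an obstruction $T$ has order two. Choose $\psi_*=d^2/2+d^3f$ with $f=-\Delta d/6$. Then $\Delta\psi_*=1+O(d^2)$, so $\psi_*\in\mathcal S$. On $\Gamma$, we have $T\psi_*=t(x,n)=G(\nu)$. By (4.6) and Lemma 4.7, $\Omega$ is a disc.

Suppose that $T$ has order four. On $\Gamma$, we have $T(d^4)=24\,t(x,n)$, so $G(\nu)=0$. If $f$ vanishes at a point $x\in\Gamma$, then
$$\partial_nT(d^4f)(x)=24\big(t(x,n)\,\partial_nf+\nabla_\xi t(x,n)\cdot\nabla f\big).$$
By (4.6), $\nabla_\xi t(x,n)=0$. Thus $\nabla G(\nu)$ annihilates $\Pi_x$. It also annihilates $\nu'$, since $G(\nu)\equiv0$. By (4.7), $\nabla G=0$ on $\nu(\Gamma)$.

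Write $G=G_0^2G_1$ with real factors and $G_1$ squarefree. A squarefree form has only finitely many projective singular points. Hence $G_0(\nu)=0$ at all but finitely many points of $\Gamma$, and so at all of them. The degree of $G_0$ is one or two. Lemma 4.7, applied to $G_0^2$ or $G_0$, again shows that $\Omega$ is a disc.

Finally, let $\Omega$ be a disc centered at the origin. Averaging the conjugates of $T$ by rotations produces an obstruction and leaves $(L\psi_0,T\psi_0)$ unchanged. We may thus assume that $T$ commutes with rotations. By (4.8), its principal symbol is a polynomial in $|\xi|^2$ and $x\wedge\xi$. Induction on the order shows that $T$ is a polynomial in $\Delta$ and $x\wedge\nabla$.

Since $T1=0$, it acts on radial functions as $\alpha_1\Delta+\alpha_2\Delta^2$. Taking $d$ radial, apply (4.6) first to $d^4$ and then to $\psi_*$. This gives $\alpha_2=\alpha_1=0$, so $T\psi_0=0$. $\square$

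*Proof of Proposition 4.4:* Take any nonzero $\psi_0\in C_c^\infty(\Omega)$, radial if $\Omega$ is a disc. By Lemma 4.5, a linear functional that vanishes on $\mathcal N$ takes the value $(L\psi_0,T\psi_0)$ at $R(\psi_0\otimes\psi_0)$, for some obstruction $T$. This value is zero by Lemma 4.8. Hence $-R(\psi_0\otimes\psi_0)\in\mathcal N$. $\square$

**Remark 4.9** The no-slip boundary is essential to this argument. On compactly supported functions, $T=-\Delta$ satisfies (4.4) and makes $(L\psi,T\psi)$ positive. It is excluded by $\psi_*$, whose vorticity on the wall is a nonzero constant.

## 5 An exact formulation

We now show that the exponent six is attained. Let $Z_j$ be the closed subspace of triples in $Z$ whose velocity and control vanish outside $D_j$. By (2.1), $a$ is an inner product on $Z$ equivalent to that of $V$. Define $P_j:V\to Z_j$ by
$$a(P_jU,z)=a(U,z)\qquad\forall z\in Z_j.$$
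Let $\omega_j=D_j\cap\Omega$ and $\rho(U)=-\Delta u+\nabla p-\theta$. Equip $H_0^1(\omega_j)$ with the gradient norm, and set
$$c(U,W)=\sum_j\Big(a(P_jU,P_jW)+(\rho(U),\rho(W))_{H^{-1}(\omega_j)}\Big)+(\nabla\cdot u,\nabla\cdot v). \tag{5.1}$$
Let $FW$ be the velocity of $\sum_jP_jW$.

**Theorem 5.1** *Let $\Omega$ be smooth and simply connected, and let $r\le r_0$. After rescaling, $(c,F)$ is a scheme with range $r$, condition number at most $Cr^{-6}$, and $\eta_0=0$.*

*Proof:* The range is $r$ because $P_jW=0$ unless $\operatorname{supp}W$ meets $D_j$. By (2.3),
$$c(U(g),W)=\sum_ja(U(g),P_jW)=(g,FW),$$
so the scheme is exact once $c$ is known to be coercive. Bounded overlap gives $c(U,U)\le C\|U\|_V^2$. It remains to prove that $\|U\|_V^2\le Cr^{-6}c(U,U)$.

Write $|U|^2=a(U,U)$. Splitting test functions by the partition of unity gives
$$\|BU\|_{S^*}^2\le Cr^{-2}c(U,U). \tag{5.2}$$
Decompose $U=z+U_1$, where $z\in Z$, $U_1=(u_1,p_1,0)$, and $\|U_1\|_V\le C\|BU\|_{S^*}$. By Friedrichs' inequality, the velocity of any $z'\in Z_j$ has $L^2$ norm at most $Cr|z'|$. Hence $|P_jU_1|\le Cr\|u_1\|_{L^2(\omega_j)}$. Together with (5.2), this yields
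$$\sum_j|P_jz|^2\le Cc(U,U). \tag{5.3}$$

Since $\Omega$ is simply connected, $z=(\operatorname{curl}\psi,p,\theta)$ with $\psi\in H_0^2(\Omega)$. By (2.2), $\|\psi\|_3+\|p\|_1\le C|z|$. Let $z_j\in Z_j$ have velocity $\operatorname{curl}(\chi_j\psi)$, pressure $\chi_jp$ minus its mean, and the control determined by $Bz_j=0$. Then $\sum z_j=z$ and $\sum|z_j|^2\le Cr^{-6}|z|^2$. Consequently,
$$|z|^2=\sum_ja(P_jz,z_j)\le Cr^{-3}|z|\Big(\sum_j|P_jz|^2\Big)^{1/2}.$$
Combining this with (5.2) and (5.3) completes the proof. $\square$

**Remark 5.2** The form (5.1) is itself local: it vanishes on pairs whose supports are more than $r$ apart. Thus nonlocal matrices do not lower the threshold. The construction serves to establish sharpness on $V$; we make no claim that its Galerkin discretizations are efficient.

## 6 Finite element spaces and nonsymmetric systems

### 6.1 Finite element methods

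Let $V^h\subset V$ admit a uniformly bounded linear projection $I^h$ that enlarges supports by at most $Ch$. Standard spaces on shape-regular meshes have this property. One can use the Scott–Zhang operator [12] for velocities, and local $L^2$-bounded projections for pressures and controls. For continuous pressures with nodal basis $\{\phi_i\}$, a local projection $J$ is made mean-preserving by adding $\sum_i\phi_i\,(q-Jq,\phi_i)/(1,\phi_i)$ to $Jq$.

Let $(c^h,F^h)$ satisfy Definition 2.1 on $V^h$, with range $Ch$ and condition number at most $\kappa_h$. The least such $\kappa_h$, after rescaling, is the spectral condition number of the system matrix preconditioned by the Gram matrix of $V$. The reduced systems of [1] are of this type, with $F^hW=v$.

**Corollary 6.1** *Suppose that such a family satisfies $\eta_s\le Ch^k$ for some $s\ge0$ and $k\ge1$. Then the following hold for small $h$, with constants depending also on those in the hypotheses.*

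*(i) If $\Omega$ has a hole, then $\kappa_h\ge C^{-1}h^{-k}$.*

*(ii) If $\Omega$ is smooth and simply connected, and also $\eta_0\le Ch^{\min(k,2)}$, then $\kappa_h\ge C^{-1}h^{-\min(k,6)}$.*

*Proof:* On $V$, define $F=F^hI^h$ and
$$c(U,W)=c^h(I^hU,I^hW)+(U-I^hU,W-I^hW)_V.$$
After rescaling, this is a scheme with range $Ch$ and condition number at most $C\kappa_h$. Its solution is the discrete solution. Apply Theorems 3.1 and 4.1. $\square$

The extra hypothesis in (ii) asks for the usual order of convergence for $L^2$ targets, whose optimal controls lie in $H^2$.

### 6.2 The cost of symmetry

Now drop symmetry and positivity from Definition 2.1. Require instead that $U\mapsto c(U,\cdot)$ be an isomorphism of $V$ onto $V^*$, with norm at most $\kappa$ and inverse of norm at most one. The proofs of (2.4), (2.5), Theorem 3.1, and Lemma 4.2 are unchanged.

**Theorem 6.2** *For this larger class of schemes, Theorem 2.2 holds with $r^{-6}$ replaced by $r^{-2}$.*

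*Proof:* Only the simply connected case needs attention.

*Lower bound.* Fix a smooth $g$ with $U(g)\ne0$. Let $\|W\|_V=1$ and $W_j=\chi_j\circ W$. Then $\sum\|W_j\|_V^2\le Cr^{-2}$, and so $\sum\|W_j\|_V\le Cr^{-2}$. Lemma 4.2 gives
$$\sum_j|(g-g(x_j),FW_j)|\le C\kappa(r^2+\eta_0).$$
The functions $\tilde g_m=\sum_jg_m(x_j)\chi_j$, $m=1,2$, are uniformly bounded in $W^{1,\infty}$. Constant vectors $e_m$ are gradients, so (2.5) gives
$$\Big|\sum_j(g(x_j),FW_j)\Big|=\Big|\sum_m\big(e_m,F(\tilde g_m\circ W)\big)\Big|\le C\kappa\eta_0.$$
It follows that $\|U_c(g)\|_V\le C\kappa(r^2+\eta_0)$, and hence $\kappa(r^2+\eta_0)\ge C^{-1}$.

*An exact scheme.* For $f\in H_0^1(\Omega)$, let $m_j(f)$ be its mean over $D_j$ if $D_j\subset\Omega$, and zero otherwise. Set $Mf=\sum m_j(f)\chi_j\in C_c^\infty(\Omega)$. The Poincaré and Friedrichs inequalities on discs of radius $Cr$ give
$$\|f-Mf\|_0+\sum_{l=1}^3r^l\|Mf\|_l\le Cr\|f\|_1. \tag{6.1}$$

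Let $Y=H^3(\Omega)\cap H_0^2(\Omega)$, and let $Y_j\subset Y$ consist of the functions that vanish outside $D_j$. The sets $O_j=\{x\in\Omega:|x-x_j|<r/8\}$ are disjoint. Choose surjective isometries $K_j:[L^2(O_j)]^2\to Y_j$ and $K:L_0^2(\Omega)\to H^1(\Omega)\cap L_0^2(\Omega)$. For $W=(v,q,\sigma)$, with $v_1$ the first component of $v$, define
$$\psi_W=r^2Mv_1+\sum_jK_j(\sigma|_{O_j}),\qquad FW=\operatorname{curl}\psi_W,\qquad EW=(FW,\,Kq,\,-\Delta FW+\nabla Kq).$$
Then $F$ has range $r$. By (6.1) and bounded overlap, $E:V\to Z$ has norm at most $C$.

Given $z=(\operatorname{curl}\psi,p,\theta)\in Z$, take $v=(r^{-2}\psi,0)$ and $q=K^{-1}p$. Take $\sigma=K_j^{-1}(\chi_j(\psi-M\psi))$ on $O_j$, and $\sigma=0$ elsewhere. Then $EW=z$. By (2.2) and (6.1), $\|W\|_V\le Cr^{-2}\|z\|_V$.

The kernel of $E$ is infinite-dimensional, since $E$ ignores $v_2$. Let $E'$ be the orthogonal projection onto this kernel, followed by an isometry onto $S^*$. The map $W\mapsto(EW,E'W)$ is an isomorphism of $V$ onto $Z\times S^*$, with norm at most $C$ and inverse of norm at most $Cr^{-2}$. The map $U\mapsto(a(U,\cdot)|_Z,BU)$ is an isomorphism of $V$ onto $Z^*\times S^*$ that does not depend on $r$. Therefore
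$$c(U,W)=a(U,EW)+(BU,E'W)_{S^*}$$
has condition number at most $Cr^{-2}$. By (2.3), $c(U(g),W)=(g,FW)$, so the scheme is exact. $\square$

**Remark 6.3** The lower bounds concern a single linear solve with a locally assembled right-hand side. They do not apply to the iterated penalty method or to a global preprocessing of the target. Theorem 3.1 covers polygons with holes, but §4 uses the smoothness of $\Gamma$, and we have not determined the threshold for simply connected polygons.
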